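# Testing the mode of weak directional signals: exact second-order power bounds beyond contiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests for the mode $\theta$ of a density proportional to $f(\kappa_n x^\top\theta)$ on a sphere of fixed dimension, with $\kappa_n\to0$ and $\sqrt n\kappa_n\to\infty$. Paindaveine and Verdebout proved that the Watson test is then optimal to first order at every $f$ in their model. We determine how much more power a level-$\alpha$ test can have at a fixed standardized distance from the null. The benchmark is the best test that knows $\kappa_n$ and $f$, and $f$ ranges over a ball of $s$ times differentiable functions around the exponential. When $n\kappa_n^{2s}\to0$, we find the minimax loss of power with its exact constant. This constant has a phase transition at each of the rates $n^{-1/4},n^{-1/6},\dots,n^{-1/(2s-2)}$. For stronger vanishing signals, we find the exact order of the loss. All these bounds are attained by one exactly similar test, which uses the ball but not the rate of $\kappa_n$. For $s\ge3$, the exactly calibrated Watson test is second-order minimax if and only if $\kappa_n=o(n^{-1/4})$.

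*MSC:* 62G10, 62G20, 62H11, 62C20.

*Keywords:* bounded normal mean, deficiency, directional statistics, power envelope, weak identification.

## 1. Introduction

The mode of a distribution on the unit sphere $\mathcal S^{p-1}$ ceases to be identified when the distribution becomes uniform. Paindaveine and Verdebout (2017), hereafter PV17, studied tests of $\mathcal H_0:\theta=\theta_0$ near this singularity. They worked with densities proportional to $f(\kappa_nx^\top\theta)$ and let the concentration $\kappa_n$ vanish at an arbitrary rate. Their strongest conclusion concerns the regime *beyond contiguity*, $n^{-1/2}\ll\kappa_n\ll1$. There, the test of Watson (1983) is locally asymptotically maximin at every $f$ in their model. With fixed concentration, it has this property only in the Fisher–von Mises–Langevin (FvML) case $f=\exp$.

This settles the limiting maximin power, but it does not tell us whether anything is gained by learning $f$ from the data. The question matters because the effective sample size is $n\kappa_n^2$ rather than $n$, so that second-order terms are much larger than in regular problems. We therefore ask two questions. (i) How far is the Watson test from the finite-sample power envelope? (ii) How much of this gap can be closed without knowing $\kappa_n$ and $f$?

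We answer (i) for every $f$ in the model of PV17. We answer (ii) in the minimax sense, over angular functions with $s\ge2$ bounded derivatives. The regime beyond contiguity turns out to split into many regimes. Take $p=3$ and $s\ge5$, for instance. In the units of Definition 2.1 below, and with an explicit constant $A>0$, the smallest achievable worst-case loss has the following limits.

| Concentration | Limit of the minimax loss |
|---|---|
| $n^{-1/2}\ll\kappa_n\ll n^{-1/4}$ | $A$ |
| $n^{-1/4}\ll\kappa_n\ll n^{-1/6}$ | $A+3$ |
| $n^{-1/6}\ll\kappa_n\ll n^{-1/8}$ | $A+9$ |
| $n^{-1/8}\ll\kappa_n\ll n^{-1/10}$ | $A+19$ |

The Watson test attains the first value, and its worst-case loss diverges in the other rows. We also obtain the exact transition from each row to the next, and we construct a single test that is optimal in all rows and transitions. The lower bounds apply to all level-$\alpha$ tests, with no requirement of invariance, similarity or unbiasedness.

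Later work by Paindaveine and Verdebout (2020a, b) extended the first-order theory to high dimensions and to high concentration. Higher-order expansions for directional procedures, such as those of Hayakawa (1990) and Watamori (1996), concern the FvML model with non-vanishing concentration. The rates $n^{-1/(2k)}$ appear in García-Portugués, Paindaveine and Verdebout (2021), as detection thresholds of particular Sobolev tests of uniformity.

Outside directional statistics, the closest work is Dalalyan, Golubev and Tsybakov (2006). They obtained second-order minimax bounds for *estimating* the shift of a signal in white noise, and identified the second-order term with the risk of estimating the derivative of the signal. Their signal is bounded away from zero, so the transitions above do not occur in their setting. For tests, we use an idea of Bickel, Chibisov and van Zwet (1981), developed by Chibisov (1985): a loss of power can be computed from the behaviour of the likelihood ratio near its critical value. The constant $A$ is a curvature effect of the kind described by Efron (1975).

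Section 2 defines the loss of power, and Section 3 computes it for the Watson test. Section 4 gives the lower bounds, and Section 5 shows that they are attained. Section 6 is a summary. All proofs are in the appendix.

## 2. Rotational symmetry and loss of power

Throughout, $p\ge2$, $\alpha\in(0,1)$ and $t>0$ are fixed, and $d=p-1$. As in PV17, $\mathcal F$ is the set of monotone increasing functions $f:\mathbb R\to\mathbb R^+$ that are twice differentiable at $0$, with $f(0)=f'(0)=1$. Under $\mathrm P_{\theta,\kappa,f}$, the observations $X_1,\dots,X_n$ are independent, with density proportional to $f(\kappa x^\top\theta)$. A sequence $(\kappa_n)$ is *beyond contiguity* if $\kappa_n\to0$ and $\sqrt n\kappa_n\to\infty$.

Put $\delta=\delta(\kappa)=\sqrt{p/n}\,/\kappa$. We consider the alternatives
$$
\theta_e=\sqrt{1-t^2\delta^2}\,\theta_0+t\delta e,\qquad e\perp\theta_0,\quad\|e\|=1 .
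$$
Beyond contiguity, the limiting maximin power against them is $\beta(t)=\mathrm P[\chi^2_d(t^2)>c^2]$, where $c=(\chi^2_{d,1-\alpha})^{1/2}$. Let $B=t\beta'(t)/2$.

**Definition 2.1.** For a test $\phi$, let $\pi_n(\phi;\kappa,f)=\inf_e\mathrm E_{\theta_e,\kappa,f}[\phi]$. Let $\pi_n^*(\kappa,f)$ be the supremum of this quantity over all tests with $\mathrm E_{\theta_0,\kappa,f}[\phi]\le\alpha$. The *loss* of $\phi$ is
$$
D_n(\phi;\kappa,f)=\frac{\pi_n^*(\kappa,f)-\pi_n(\phi;\kappa,f)}{B\,\delta^2}.
$$

Discarding a small fraction $x$ of the sample lowers the limiting power by about $Bx$. A loss $D_n$ is thus worth about $pD_n/\kappa^2$ observations, in the spirit of the deficiency of Hodges and Lehmann (1970).

**Definition 2.2.** Fix an integer $s\ge2$ and $M\ge1$. Let $\mathcal N_n$ be the set of pairs $(\kappa,f)$ such that $\kappa_n/2\le\kappa\le\kappa_n$, $f\in\mathcal F$ is of class $C^s$ on $[-\kappa,\kappa]$, and
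$$
\sup_{|y|\le\kappa}|f^{(k)}(y)-1|\le M,\qquad k=2,\dots,s .
$$
The *minimax loss* is $D_n^*=\inf_\phi\sup_{\mathcal N_n}D_n(\phi;\kappa,f)$. The infimum is over all tests such that $\mathrm E_{\theta_0,\kappa,f}[\phi]\le\alpha$ on $\mathcal N_n$.

The class is centred at the derivatives of $\exp$ at zero, that is, at the case most favourable to the Watson test.

Second-order comparisons require accurate control of the level, which we obtain by conditioning. Write $X_i=u_i\theta_0+v_iS_i$, with $u_i=X_i^\top\theta_0$ and $v_i=(1-u_i^2)^{1/2}$, and let $\mathbf u=(u_1,\dots,u_n)$. Under any density that is rotationally symmetric about $\theta_0$, the $S_i$ are independent of each other and of $\mathbf u$, and uniform on the unit sphere of $\theta_0^\perp\cong\mathbb R^d$. For $a\in\mathbb R^n$, let
$$
T(a)=\sqrt d\sum_{i=1}^na_iS_i,\qquad V(a)=\|T(a)\| .
$$
If $a$ is a unit vector depending only on $\mathbf u$, let $c(a)$ be the conditional null $(1-\alpha)$-quantile of $V(a)$. The test $\phi_a$ rejects when $V(a)>c(a)$, with randomization at equality to make the conditional level exactly $\alpha$.

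For $a\propto(v_1,\dots,v_n)$, $V(a)^2$ is the Watson statistic. We denote the resulting test by $\phi_n^W$, and "the Watson test" refers below to this exactly calibrated version.

## 3. The loss of the Watson test

Let $\Psi(x)=\mathrm E[\exp(xe^\top S_1)]$, and put
$$
\psi=\frac{\Psi'(tc)}{\Psi(tc)},\qquad A=\frac{t^2}{4\psi^2}.
$$

**Theorem 3.1.** *Let $(\kappa_n)$ be beyond contiguity. For any fixed $f\in\mathcal F$ and $\kappa=\kappa_n$,*
$$
D_n(\phi_n^W;\kappa,f)=A+\frac{(f''(0)-1)^2}{p(p+2)}\,n\kappa^4+o(1+n\kappa^4).
$$
*If $s\ge3$, this expansion also holds uniformly over $(\kappa,f)\in\mathcal N_n$.*

The first term is present even in the FvML case. It arises because moving $\theta$ away from $\theta_0$ slightly lowers the mean of the $u_i$, which a test that knows $\kappa$ can exploit. The second term is the cost of using the FvML score at another $f$. If $f''(0)\ne1$, the two terms together are always worth at least a multiple of $\sqrt n$ observations. The theorem does not say whether a feasible test can avoid either of them.

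## 4. Lower bounds for arbitrary tests

Let $\mu$ be the law of $u_1$ under uniformity. Let $G_0=1$, $G_1(u)=\sqrt p\,u$, $G_2,\dots$ be its orthonormal (Gegenbauer) polynomials, with positive leading coefficients. The derivative $G_k^{(k)}$ is a positive constant. Put
$$
\lambda_k=\frac{k(k+p-2)}{p-1},\qquad m_k(\kappa)=\frac{\sqrt n\,\kappa^k}{G_k^{(k)}} .
$$

Let $\rho(b)$ be the minimax quadratic risk for estimating $x\in[-b,b]$ from one $\mathcal N(x,1)$ observation. We use the following classical facts; see Bickel (1981), Casella and Strawderman (1981), and Donoho, Liu and MacGibbon (1990).

- The function $\rho$ is continuous and nondecreasing on $[0,\infty]$, with $\rho(\infty)=1$ and $\rho(b)\le b^2/(1+b^2)$.
- For $0<b\le\infty$, $\rho(b)$ is the supremum of the Bayes risks of finitely supported priors on $(-b,b)$.
- For $b<\infty$, the minimax estimator $\Lambda_b$ is a posterior mean. It is therefore nondecreasing, with values in $[-b,b]$.

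Define
$$
Q_n(\kappa)=A+\sum_{k=2}^{s-1}\lambda_k\,\rho\big(Mm_k(\kappa)\big).
$$

**Theorem 4.1.** *Let $(\kappa_n)$ be beyond contiguity. Then*

*(i) $D_n^*\ge Q_n(\kappa_n)-o(1)$;*

*(ii) $\liminf_n D_n^*\big/\big\{1+(n\kappa_n^{2s})^{3/(2s+1)}\big\}>0$.*

The $k$th harmonic of the signal has a signal-to-noise ratio of order $m_k(\kappa)$. It can be ignored when $m_k(\kappa)\to0$. When $m_k(\kappa)\to\infty$, it has to be estimated, and Part (i) says that every test then pays at least $\lambda_k$ for it. The term $A$ cannot be avoided at any rate.

## 5. Adaptive second-order optimality

We now construct a test that attains these bounds. Let
$$
\hat h_k=\frac1{\sqrt n}\sum_{j=1}^nG_k(u_j),\qquad\hat h_k^{(i)}=\frac{\sqrt n}{n-1}\sum_{j\ne i}G_k(u_j).
$$
The concentration is estimated from above, on a grid, by
$$
\bar\kappa=\tilde\kappa\,(1+\tilde\kappa^{1/2}),\qquad\text{where}\quad\tilde\kappa=\sqrt{p/n}\,\big(\lfloor|\hat h_1|^{1/2}\rfloor+2\big)^2 .
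$$
Write $\bar m_k=m_k(\bar\kappa)$ and $\hat K=\lfloor(n\bar\kappa^{2s})^{1/(2s+1)}\rfloor$. Put $\tilde h_1=\hat h_1$ and
$$
\tilde h_k=\bar m_k+\Lambda_{M\bar m_k}(\hat h_k-\bar m_k),\qquad2\le k\le s-1 .
$$
With empty sums equal to zero, let
$$
\hat g_i=1+\frac1{\sqrt n}\bigg(\sum_{k=1}^{s-1}\tilde h_kG_k+\sum_{k=s}^{\hat K}\hat h^{(i)}_kG_k\bigg).
$$
The proposed test is $\hat\phi_n=\phi_{\hat a}$, where $\hat a$ is the unit vector with
$$
\hat a_i\propto\frac{v_i\,\hat g_i'(u_i)}{\max\{\hat g_i(u_i),1/2\}} .
$$
If all these weights vanish, the Watson weights are used instead. The test depends on $s$ and $M$, but not on $\kappa_n$ or $t$. It has size exactly $\alpha$ under every density that is rotationally symmetric about $\theta_0$.

**Theorem 5.1.** *(i) If $(\kappa_n)$ is beyond contiguity, then*
$$
\sup_{\mathcal N_n}D_n(\hat\phi_n;\kappa,f)\asymp D_n^*\asymp1+(n\kappa_n^{2s})^{3/(2s+1)} .
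$$
*(ii) If, moreover, $n\kappa_n^{2s}\to0$, then both $\sup_{\mathcal N_n}D_n(\hat\phi_n;\kappa,f)$ and $D_n^*$ are equal to $Q_n(\kappa_n)+o(1)$.*

*(iii) If instead $\kappa_n=O(n^{-1/2})$, then $\hat\phi_n-\phi_n^W\to0$ in $\mathrm P_{\theta,\kappa_n,f}$-probability, for any fixed $\theta$ and $f\in\mathcal F$.*

In particular, if $1\le K\le s-1$ and $n^{-1/(2K)}\ll\kappa_n\ll n^{-1/(2K+2)}$, then
$$
D_n^*\to A+\sum_{k=2}^K\frac{k(k+p-2)}{p-1},
$$
which gives the table of Section 1. Part (iii) shows that $\hat\phi_n$ keeps the limiting behaviour of the Watson test in the weaker-signal regimes of PV17. Formally setting $\kappa_n=1$ in Part (i) gives a power gap of order $n^{-(2s-2)/(2s+1)}$. This is the second-order rate found for estimation by Dalalyan, Golubev and Tsybakov (2006).

**Corollary 5.1.** *Let $s\ge3$ and let $(\kappa_n)$ be beyond contiguity. The ratio $\sup_{\mathcal N_n}D_n(\phi^W_n;\kappa,f)/D_n^*$ tends to one if and only if $n\kappa_n^4\to0$. It tends to infinity if $n\kappa_n^4\to\infty$.*

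The improvement is not confined to the worst case. Suppose that $n\kappa_n^4\to\infty$, and that a fixed $f$ satisfies $(\kappa_n,f)\in\mathcal N_n$ and $f''(0)\neq1$. Theorems 3.1 and 5.1 then show that the loss of $\hat\phi_n$ at $f$ is of smaller order than that of the Watson test.

## 6. Summary

Over the classes of Definition 2.2 with $s\ge3$, the optimality of the Watson test beyond contiguity extends to second order exactly when $\kappa_n=o(n^{-1/4})$. For stronger signals the test can be improved. Theorems 4.1 and 5.1 give the largest possible improvement in worst-case loss, and no knowledge of the rate of $\kappa_n$ is needed to achieve it. The constant is exact when $n\kappa_n^{2s}\to0$; otherwise we have determined only the order. All results are asymptotic, for fixed $p$, $\alpha$, $t$, $s$ and $M$.

## Appendix: Proofs

Unless stated otherwise, probabilities are computed under $\mathrm P_{\theta_0,\kappa,f}$, where $(\kappa,f)$ may depend on $n$ and $\kappa$ is beyond contiguity. A statement proved along every sequence in $\mathcal N_n$ holds uniformly on $\mathcal N_n$. Constants $C$ do not depend on $n$.

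Let $g$ be the $\mu$-density of $u_1$, so that $g\to1$ uniformly. Put
$$
h_k=\sqrt n\int gG_k\,d\mu=\mathrm E\hat h_k,\qquad w(u)=\frac{g'(u)}{\kappa g(u)}=\frac{f'(\kappa u)}{f(\kappa u)} .
$$
Call $\varepsilon=\varepsilon_n\to0$ a *scale* if $\delta=O(\varepsilon)$ and
$$
\|w-1\|_\infty\to0,\qquad\sup_{|u-\tilde u|\le2t\delta}|w(u)-w(\tilde u)|=o(\varepsilon).\tag{A.1}
$$
On $\mathcal N_n$, we have $w(0)=1$ and $w$ has Lipschitz constant $O(\kappa)$, so (A.1) is automatic. Since $\kappa\to0$, every scale satisfies $n^{-1/2}=o(\varepsilon)$. This is why Berry–Esseen bounds are enough below, and no Edgeworth expansion is needed.

Let $\mu_k$ be the probability measure proportional to $(1-u^2)^k\mu(du)$. Integration by parts in the Gegenbauer equation gives, for $g\in C^j$ and $k\ge j$,
$$
\int g^{(j)}G_k^{(j)}(1-u^2)^jd\mu=\prod_{i=0}^{j-1}(k-i)(k+i+p-2)\int gG_k\,d\mu .
$$
Taking $j=1$, $j=k$ and $j=s$, with Bessel's inequality in the last case, yields
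$$
\int G_k'G_l'\,d\mu_1=p\lambda_k1_{\{k=l\}},\qquad h_k=\frac{\sqrt n}{G_k^{(k)}}\int g^{(k)}d\mu_k,\qquad\sum_{k\ge s}k^{2s}h_k^2\le Cn\kappa^{2s}.\tag{A.2}
$$
The last two relations are for $(\kappa,f)\in\mathcal N_n$, with $k\le s$ in the second one.

Let $F$ be the distribution function of $\chi_d$, and let $q=F'(c)$. The divergence theorem on the ball of radius $c$ gives $\beta'(t)=qe^{-t^2/2}\Psi'(tc)$. Hence
$$
2B=q\,t\,e^{-t^2/2}\Psi'(tc).\tag{A.3}
$$

Split $\{1,\dots,n\}$ into two fixed halves $I_1,I_2$. Let $\mathcal A_j$ be the $\sigma$-field generated by $\mathbf u$ and $(S_i)_{i\in I_j}$. A random variable $R$ is *negligible* if $|R|\le R_1+R_2$, where $R_j\ge0$ is $\mathcal A_j$-measurable and $\mathrm ER_j^2\to0$. A unit vector $a$ is *flat* if $\max_i|a_i|\le C/\sqrt n$. It is *balanced* if $\sum_{i\in I_j}a_i^2\ge1/6$ for $j=1,2$. By Hoeffding's inequality, $T(a)$ is sub-Gaussian uniformly over all unit vectors $a$.

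We use two published results.

- Let $Z_i$ be independent centred vectors of fixed dimension whose sum has nonsingular covariance $\Sigma$. On convex sets, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_i\mathrm E\|\Sigma^{-1/2}Z_i\|^3$ (Bentkus, 2005).
- In fixed dimension, the standard Gaussian surface area of convex sets is bounded (Ball, 1993). Hence a spherical shell of width $y$, with any centre and radius, has Gaussian measure at most $Cy$.

**Lemma A.1.** *Let all weight vectors be deterministic unit vectors.*

*(i) If $a$ is flat, then $\sup_x|\mathrm P[V(a)\le x]-F(x)|$ and $|c(a)-c|$ are $O(n^{-1/2})$.*

*(ii) If $a$ is flat and balanced, then for all $x\in\mathbb R$, $y\ge0$ and every unit vector $a^\circ$,*
$$
\mathrm P\big[|V(a)-x|\le y\,\big|\,\mathcal A_j\big]\le C(y+n^{-1/2}),\qquad|c(a^\circ)-c|\le C(\|a^\circ-a\|+n^{-1/2}).
$$

*(iii) Fix $l$, and let $\varepsilon\to0$ with $\sqrt n\,\varepsilon\to\infty$. Let $a^{(1)}$ be flat, and let $b^{(j)}=(a^{(j)}-a^{(1)})/\varepsilon$ satisfy $\max_i|b_i^{(j)}|\le C/\sqrt n$ for $j\le l$. Put $Y_j=(V(a^{(j)})-c)/\varepsilon$. Let $(N_1,\dots,N_l)$ be centred Gaussian, with covariance equal to the Gram matrix of the $b^{(j)}$. Then*
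$$
\varepsilon^{-1}\mathrm E\,\Phi(Y_1,\dots,Y_l)=q\int_{\mathbb R}\mathrm E\,\Phi(y+N_1,\dots,y+N_l)\,dy+o(1).
$$
*This holds uniformly over such vectors, and over functions $\Phi$ with a common Lipschitz constant and a common compact support.*

*Proof.* Part (i) is the Berry–Esseen bound. The first inequality in (ii) follows by applying that bound to the sum over the other half, since a shell is a difference of two balls.

For the second inequality, let $U_j=\|\sqrt d\sum_{i\in I_j}(a_i^\circ-a_i)S_i\|$. Then $|V(a^\circ)-V(a)|\le2\max_jU_j$. The two distribution functions therefore differ at $x$ by at most
$$
\sum_j\mathrm P[|V(a)-x|\le2U_j]\le C(\|a^\circ-a\|+n^{-1/2}).
$$
The claim follows from (i), because $q>0$ and, by Chebyshev's inequality, $c(a^\circ)\le\sqrt{d/\alpha}$.

For (iii), we may pass to a subsequence along which the Gram matrix converges to some $\Sigma$ and $\Phi$ converges uniformly. Write $T=T(a^{(1)})$, $T_j=T(b^{(j)})$ and $\mathbf T=(T_1,\dots,T_l)$. Note that $b^{(j)\top}a^{(1)}=-\varepsilon\|b^{(j)}\|^2/2\to0$.

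Fix $\gamma>0$, and let $\mathbf Z$ be an independent standard Gaussian vector, written as a sum of $n$ i.i.d. terms. The covariance of $(T,\mathbf T+\gamma\mathbf Z)$ has a nonsingular block-diagonal limit. On convex sets, the Gaussian approximation thus has error $O(n^{-1/2})=o(\varepsilon)$.

Consider the event that $Y_1$ is in a bounded interval, $T$ is in a convex cone, and $\mathbf T+\gamma\mathbf Z$ is in a box or is unrestricted. It is a difference of two convex sets. Hence, on bounded ranges of $Y_1$, $\varepsilon^{-1}$ times the law of $(Y_1,T/\|T\|,\mathbf T+\gamma\mathbf Z)$ converges weakly to
$$
q\,dy\otimes\mathrm{Unif}\otimes\mathcal N(0,\Sigma\otimes I_d+\gamma^2I).
$$
Since $\mathbf Z$ is independent and $\mathrm P[|Y_1|\le C]=O(\varepsilon)$, the same convergence holds for $\gamma=0$. Finally,
$$
0\le Y_j-Y_1-\frac{T^\top T_j}{\|T\|}\le\frac{\varepsilon\|T_j\|^2}{2\|T\|},
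$$
and the vector $(T^\top T_j/\|T\|)_j$ is $\mathcal N(0,\Sigma)$ in the limit. This proves (iii). ∎

From now on, $a$ is the unit vector proportional to $(w(u_i)v_i)_i$. Let
$$
\mathcal E_0=\Big\{\textstyle\sum_{i\in I_j}v_i^2\ge n/5\ \text{ for }j=1,2\Big\}.
$$
Then $\mathrm P[\mathcal E_0^c]\le Ce^{-n/C}$, and for large $n$ the vector $a$ is flat and balanced on $\mathcal E_0$.

Let $L_e=d\mathrm P_{\theta_e,\kappa,f}/d\mathrm P_{\theta_0,\kappa,f}$, and let $L$ be its uniform average over $e$. Let $\phi^*$ be the size-$\alpha$ Neyman–Pearson test based on $L$, with critical value $\tau$. This test is invariant under orthogonal maps fixing $\theta_0$, so $\pi_n^*=\mathrm E[\phi^*L]$. Every level-$\alpha$ test therefore satisfies
$$
r(\phi):=\pi_n^*-\pi_n(\phi)\ge\mathrm E[(\phi^*-\phi)(L-\tau)]=\mathrm E\big[\phi\,(L-\tau)_-+(1-\phi)(L-\tau)_+\big].\tag{A.4}
$$
Equality holds for invariant tests of size exactly $\alpha$, which include the conditional tests of Section 2.

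**Lemma A.2.** *Let $\varepsilon$ be a scale, and put*
$$
Y=\frac{V(a)-c}{\varepsilon},\qquad z=\frac{\sqrt A\,\delta\,(\hat h_1-h_1)}{\varepsilon}.
$$
*Then $\tau$ and $\mathrm EL^2$ are bounded. There are a negligible $R$ and an event $\mathcal E\subset\mathcal E_0$, with $\mathrm P[\mathcal E^c]=o(\varepsilon^4)$, on which*
$$
\varepsilon(|z|+|R|)\le C\varepsilon^{3/4},\qquad L\le Ce^{CV(a)},\qquad L-\tau=\varepsilon\,\Gamma\,(Y-z-R).
$$
*Here $\Gamma>0$ is bounded on $\{V(a)\le c+1\}$, and $\Gamma\to2B/q$ uniformly on $\{|Y|\le H\}$ for each fixed $H$.*

*Proof.* Let
$$
y_i(e)=X_i^\top(\theta_e-\theta_0)=t\delta v_i\,e^\top S_i-\big(1-\sqrt{1-t^2\delta^2}\big)u_i,
$$
so that $|y_i(e)|\le2t\delta$. Write
$$
\log g(u_i+y_i(e))-\log g(u_i)=\kappa w(u_i)y_i(e)+r_i(e).
$$
Recall that $\kappa\delta=\sqrt{p/n}$. By the mean value theorem and (A.1), both $|r_i(e)|$ and the Lipschitz constant of $e\mapsto r_i(e)$ are uniformly $o(\varepsilon/\sqrt n)$. By symmetry, $\mathrm Er_i(e)$ does not depend on $e$. Hoeffding's inequality and Dudley's entropy bound then show that $\sup_e|\sum_{i\in I_j}(r_i(e)-\mathrm Er_i(e))|$ has sub-Gaussian norm $o(\varepsilon)$.

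The first term of $y_i(e)$ contributes $\hat t\,e^\top T(a)$ to $\log L_e$, where
$$
\hat t=t\Big(\frac p{nd}\sum_iw(u_i)^2v_i^2\Big)^{1/2}.
$$
The variable $\hat t$ is bounded, $t_n:=(\mathrm E\hat t^2)^{1/2}\to t$, and $\sqrt n(\hat t-t_n)$ has bounded moments of all orders. Also, $\|T(a)\|$ is at most the sum of the norms of its two half-sums.

After centring, the second term of $y_i(e)$ contributes $-\frac12t^2\delta(\hat h_1-h_1)=-t\psi\varepsilon z$, up to a function of $\mathbf u$ with sub-Gaussian norm $o(\delta)$. Altogether,
$$
\log L_e=\ell_n+t_ne^\top T(a)-t\psi\varepsilon z+\varepsilon R_e,\qquad\sup_e|R_e|\le R_1+R_2 .
$$
Here $\ell_n$ is a constant, $R_j$ is $\mathcal A_j$-measurable, and all moments of $R_j$ tend to zero.

The variable $\log L_e-\ell_n$ is uniformly sub-Gaussian and asymptotically $\mathcal N(0,t^2)$. Thus $\mathrm EL_e=1$ gives $\ell_n\to-t^2/2$, and $\mathrm EL^2=O(1)$. Averaging over $e$ yields
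$$
L=e^{\ell_n}\,\Psi(t_nV(a))\exp(-t\psi\varepsilon z+\varepsilon R_0),\qquad|R_0|\le R_1+R_2 .
$$

Let $\mathcal E=\mathcal E_0\cap\{|z|+R_1+R_2\le\varepsilon^{-1/4}\}$. Markov's inequality gives $\mathrm P[\mathcal E^c]=o(\varepsilon^4)$. For $|x|\le1$, put $\tau_x=e^{\ell_n}\Psi(t_nc)e^{t\psi\varepsilon x}$. The function $y\mapsto\log\Psi(t_ny)$ is increasing on $[0,\infty)$, and its derivative at $c$ tends to $t\psi$. Inverting it near $c$, we obtain on $\mathcal E$
$$
\frac L{\tau_x}=\frac{\Psi(t_nV(a))}{\Psi\big(t_n\{c+\varepsilon(z+x+\tilde R)\}\big)},\qquad|\tilde R|\le C|R_0|+o(1)(1+|z|).\tag{A.5}
$$
Set $\tilde R=0$ off $\mathcal E$. Then $\tilde R$ is negligible, and Lemma A.1(ii) gives $\mathrm P[\mathcal E_0,\ |Y-z-x|\le|\tilde R|]=o(\varepsilon)$. Since $\mathrm Ez=0$ and $\mathrm Ez^2=O(1)$, Lemma A.1(i) now yields
$$
\mathrm P[L>\tau_x]=\mathrm E\big[1-F(c+\varepsilon(z+x))\big]+o(\varepsilon)=\alpha-q\varepsilon x+o(\varepsilon).
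$$
Hence $\tau=\tau_{x_n}$ for some $x_n\to0$, and $\tau\to e^{-t^2/2}\Psi(tc)$. Take $R=x_n+\tilde R$ and apply the mean value theorem in (A.5). The limit of $\Gamma$ is $te^{-t^2/2}\Psi'(tc)$, which equals $2B/q$ by (A.3). ∎

**Lemma A.3.** *Let $\varepsilon$ be a scale. Let $w^\circ$ be a possibly random function with $\|w^\circ-w\|_\infty=O_{\rm P}(\varepsilon)$. Suppose that $w^\circ-w$ is uniformly within $o_{\rm P}(\varepsilon)$ of a function with Lipschitz constant $O_{\rm P}(1)$. Then the unit vector $a^\circ\propto(w^\circ(u_i)v_i)_i$ satisfies*
$$
\|a^\circ-a\|^2=\mathrm{Var}_{\mu_1}(w^\circ-w)+o_{\rm P}(\varepsilon^2).
$$
*Moreover, on $\mathcal E_0\cap\{\|w^\circ-w\|_\infty\le1/2\}$, we have $\max_i|a_i^\circ-a_i|\le C\|w^\circ-w\|_\infty/\sqrt n$.*

*Proof.* The last bound is immediate. Let $\omega_n$ be the probability measure with masses proportional to $v_i^2$ at the points $u_i$. Then $\|a^\circ-a\|$ is the $L^2(\omega_n)$ distance between the normalized versions of $w^\circ$ and $w$. Linearizing the normalization at $w=1+o(1)$ gives
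$$
\|a^\circ-a\|^2=\mathrm{Var}_{\omega_n}(w^\circ-w)+o_{\rm P}(\varepsilon^2).
$$
The empirical distribution function of the $u_i$ is within $O_{\rm P}(n^{-1/2})=o_{\rm P}(\varepsilon)$ of that of $g\,d\mu$, and $g\to1$. Integration by parts therefore allows us to replace $\omega_n$ by $\mu_1$. ∎

**Lemma A.4.** *Let $\varepsilon$ be a scale, let $a^\circ$ be a unit vector depending only on $\mathbf u$, and put $\Delta=\|a^\circ-a\|/\varepsilon$.*

*(i) We have $r(\phi_{a^\circ})\le C\varepsilon^2(1+\mathrm E\Delta^2)$.*

*(ii) If $\Delta^2$ is uniformly integrable and $\max_i|a^\circ_i-a_i|=O_{\rm P}(\varepsilon/\sqrt n)$, then*
$$
r(\phi_{a^\circ})=B\big(A\delta^2+\mathrm E\|a^\circ-a\|^2\big)+o(\varepsilon^2).
$$

*Proof.* We evaluate the right-hand side of (A.4). By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(\varepsilon^2)$.

Put $Y^\circ=(V(a^\circ)-c(a^\circ))/\varepsilon$. On $\mathcal E$, the integrand vanishes unless $Y^\circ(Y-z-R)\le0$. In that case, Lemma A.1(ii) shows that $|Y|$, $|Y^\circ|$ and $|Y-z-R|$ are all at most $\Xi_1+\Xi_2$, where
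$$
\Xi_j=1+C\Delta+|z|+R_j+U_j/\varepsilon .
$$
Here the $R_j$ are the bounds for the negligible variable $R$, and the $U_j$ are as in the proof of Lemma A.1. Each $\Xi_j$ is $\mathcal A_j$-measurable.

Suppose first that $V(a)>c+1$. A nonzero integrand then requires $U_1+U_2+|c(a^\circ)-c|\ge1$. Given $\mathbf u$, this has probability at most $C(\varepsilon\Delta+n^{-1/2})^6$. Since $L\le Ce^{CV(a)}$, the conditional Cauchy–Schwarz inequality bounds the contribution by $C\,\mathrm E(\varepsilon\Delta+n^{-1/2})^3$. As $\varepsilon\Delta\le2$, this is at most $C\varepsilon^2(1+\mathrm E\Delta^2)$, and it is $o(\varepsilon^2)$ in case (ii).

Next, for $H\ge0$, consider the event $\{V(a)\le c+1,\ \Xi_1+\Xi_2>2H\}$. We bound $\Xi_1+\Xi_2$ by twice its larger term and apply Lemma A.1(ii). The contribution is at most
$$
C\varepsilon\sum_j\mathrm E\big[\Xi_j1_{\{\Xi_j>H\}}1_{\{|Y|\le2\Xi_j\}}1_{\mathcal E_0}\big]\le C\varepsilon^2\sum_j\mathrm E\big[\Xi_j^21_{\{\Xi_j>H\}}\big].
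$$
Taking $H=0$ proves (i).

In case (ii), the $\Xi_j^2$ are uniformly integrable, so the last bound is an arbitrarily small multiple of $\varepsilon^2$ for large $H$. Up to such an error, we may multiply the integrand by a compactly supported Lipschitz cutoff in $(Y,Y^\circ)$, and restrict to $|z|\le H$. We may also restrict to $\max_i|a_i^\circ-a_i|\le H'\varepsilon/\sqrt n$ with $H'$ large. Indeed, by Lemma A.1(ii), an event determined by $\mathbf u$ now contributes at most $C_H\varepsilon^2$ times its probability.

On what remains, $\Gamma=2B/q+o(1)$. The vector $a^\circ$ is flat, so $c(a^\circ)=c+o(\varepsilon)$. The term $R$ may be dropped because, for fixed $H$ and $\gamma>0$,
$$
\mathrm P[\mathcal E_0,\ |Y|\le H,\ |R|>2\gamma]\le C\varepsilon\sum_j\mathrm P[R_j>\gamma]=o(\varepsilon).\tag{A.6}
$$
Now bound the indicator of rejection from above and below by Lipschitz functions, and apply Lemma A.1(iii) given $\mathbf u$. Removing the cutoffs by uniform integrability gives
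$$
\frac{r(\phi_{a^\circ})}{\varepsilon^2}=2B\,\mathrm E\int|y-z|\,1_{\{(y+N)(y-z)<0\}}\,dy+o(1)=B\,\mathrm E(N+z)^2+o(1),
$$
where $N\sim\mathcal N(0,\Delta^2)$ given $\mathbf u$. Since $\mathrm{Var}\,\hat h_1\to1$, this is (ii). ∎

**Proof of Theorem 3.1.** We have $w(u)=1+(f''(0)-1)\kappa u+o(\kappa)$ uniformly in $u$. This holds for fixed $f\in\mathcal F$, and uniformly on $\mathcal N_n$ if $s\ge3$. Thus $\varepsilon=(\delta^2+\kappa^2)^{1/2}$ is a scale.

Apply Lemmas A.3 and A.4(ii) with $w^\circ\equiv1$. Here $\Delta$ is bounded on $\mathcal E_0$ and is at most $2/\varepsilon$ elsewhere. Since $\int u^2d\mu_1=1/(p+2)$,
$$
r(\phi_n^W)=B\Big(A\delta^2+\frac{(f''(0)-1)^2\kappa^2}{p+2}\Big)+o(\delta^2+\kappa^2).
$$
Dividing by $B\delta^2$ gives the result. ∎

The next lemma is the step that handles arbitrary tests.

**Lemma A.5.** *Let $\delta_n=\delta(\kappa_n)$, and let $\varepsilon\to0$ with $\delta_n=O(\varepsilon)$. Let $\Pi_n$ be a finitely supported prior on $\mathcal N_n$, with $\kappa/\kappa_n\to1$ uniformly on its support. Suppose that any two support points satisfy $\|w-w^\circ\|_\infty\le C\varepsilon$ and $|h_1-h_1^\circ|\le C$. Then every test of level $\alpha$ on $\mathcal N_n$ satisfies*
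$$
\int r(\phi)\,d\Pi_n\ge\frac B2\,\mathrm E\Big[A\delta_n^2(h_1-h_1^\circ)^2+\mathrm{Var}_{\mu_1}(w-w^\circ)\Big]-o(\varepsilon^2).
$$
*On the right-hand side, the data come from the null model with prior $\Pi_n$, and the two points are independent draws from the posterior given $\mathbf u$. The remainder does not depend on $\phi$.*

*Proof.* Fix $l\ge2$. Given $\mathbf u$, draw $l$ points from the posterior, independently of each other and of the $S_i$. Under the null, the $S_i$ are independent of $\mathbf u$ and of the parameter. Each draw therefore has the same joint law with the data as the true parameter. Index by $j\le l$ the objects that Lemma A.2 attaches to the draws, and put
$$
\Phi(y_1,\dots,y_l)=\min\Big\{\frac1l\sum_j(y_j)_+,\ \frac1l\sum_j(y_j)_-\Big\}.
$$
Since $0\le\phi\le1$, averaging (A.4) over the draws gives
$$
\int r(\phi)\,d\Pi_n\ge\mathrm E\,\Phi(L_1-\tau_1,\dots,L_l-\tau_l).
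$$
The function $\Phi$ is nonnegative, Lipschitz and positively homogeneous. Splitting the integral at $y=-l^{-1}\sum_jx_j$ shows that
$$
\int\Phi(y+x_1,\dots,y+x_l)\,dy=\frac1{4l^2}\sum_{j,j'}(x_j-x_{j'})^2 .\tag{A.7}
$$

For a lower bound, we may insert a compactly supported Lipschitz cutoff in $(Y_1,\dots,Y_l)$. We may also restrict to $\max_j|z_j|\le H$ and to the $l$ events of Lemma A.2. By that lemma and (A.6), replacing $L_j-\tau_j$ by $(2B/q)\varepsilon(Y_j-z_j)$ then costs $o(\varepsilon^2)$.

By the last bound in Lemma A.3, Lemma A.1(iii) applies on $\mathcal E_0$, given $\mathbf u$ and the draws. The $N_j$ and $z_j$ have bounded fourth moments, so the cutoffs can afterwards be removed. With (A.7), we obtain
$$
\int r(\phi)\,d\Pi_n\ge\frac B2\Big(1-\frac1l\Big)\mathrm E\Big[\|a^{(1)}-a^{(2)}\|^2+\varepsilon^2(z_1-z_2)^2\Big]-o(\varepsilon^2).
$$
For the first two draws, $\varepsilon(z_1-z_2)=\sqrt A\,\delta_n(h_1^\circ-h_1)+o(\delta_n)$ in $L^2$. Apply Lemma A.3, noting that $\|a^{(1)}-a^{(2)}\|\le C\varepsilon$ on $\mathcal E_0$. Then let $l\to\infty$. ∎

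**Proof of Theorem 4.1.** A smooth positive $\mu$-density $g$ with $g'>0$ belongs to the model, with
$$
\kappa=g'(0)/g(0),\qquad f(y)=g(y/\kappa)/g(0)\quad(|y|\le\kappa),
$$
and with $f$ extended monotonically to $\mathbb R$. We may therefore put priors on $g$.

(i) Pass to a subsequence along which $m_k(\kappa_n)\to m_k^\infty\in[0,\infty]$ for all $k\le s-1$. We have $m_1^\infty=\infty$. Let $K$ be the largest $k\le s-1$ with $m_k^\infty>0$. Then $m_k^\infty=\infty$ for $k<K$.

Let $x_1,\dots,x_K$ be independent, where $x_k$ has a fixed finitely supported law on $(-Mm_k^\infty,Mm_k^\infty)$. Let $g_0$ be the FvML $\mu$-density with concentration $\kappa_0=\kappa_n-C_0/\sqrt n$, and put
$$
g_x=g_0+\frac1{\sqrt n}\sum_{k=1}^Kx_kG_k .
$$
The corresponding $\kappa$ is $\kappa_0+O(n^{-1/2})$. For a large enough constant $C_0$, it eventually lies in $[\kappa_n/2,\kappa_n]$. For $2\le k\le s$, uniformly on $[-\kappa,\kappa]$,
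$$
f^{(k)}-1=1_{\{k=K\}}\frac{x_K}{m_K(\kappa_n)}+o(1).
$$
The prior is thus eventually supported on $\mathcal N_n$. Moreover,
$$
w=\frac{\kappa_0}\kappa+\frac{\delta_n}{\sqrt p}\sum_{k=1}^Kx_kG_k'+o(\delta_n),\qquad\frac{\kappa_0}\kappa=1+O(\delta_n),\qquad h_1-h_1^\circ=x_1-x_1^\circ .
$$
Apply Lemma A.5 with $\varepsilon=\delta_n$. By (A.2), and since $G_1'$ is constant,
$$
D_n^*\ge\frac A2\,\mathrm E(x_1-x_1^\circ)^2+\sum_{k=2}^K\frac{\lambda_k}2\,\mathrm E(x_k-x_k^\circ)^2-o(1).
$$

Under $g_0$, a Taylor expansion gives
$$
\sum_i\log\frac{g_x}{g_0}(u_i)=x^\top Z_n-\frac{\|x\|^2}2+o_{\rm P}(1),
$$
where $Z_n$ is asymptotically $\mathcal N(0,I_K)$. The parameter set is finite, so the posterior converges in law to that of the experiment $\mathcal N(x,I_K)$. Hence $\frac12\mathrm E(x_k-x_k^\circ)^2$ converges to the Bayes risk of the $k$th prior. This risk can be made arbitrarily close to $\rho(Mm_k^\infty)$, which equals $1$ for $k=1$. Since $\rho(0)=0$, Part (i) follows.

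(ii) In view of (i), it is enough to treat subsequences along which $n\kappa_n^{2s}\to\infty$. Let $J=\lceil(n\kappa_n^{2s})^{1/(2s+1)}\rceil$, and divide $[1/4,3/4]$ into $J$ equal intervals. Take a nonzero smooth function with compact support in $(0,1)$ and integral zero. Transport it affinely to the $j$th interval, divide it by the Lebesgue density of $\mu$, and call the result $\chi_j$. Then
$$
\int\chi_j\,d\mu=0,\qquad\|\chi_j^{(k)}\|_\infty\le CJ^k\quad(k\le s),\qquad\int(\chi_j')^2d\mu_1\asymp J .
$$
Let $g_0$ now be the FvML density with concentration $\kappa_n$, and let $\gamma=c_0(\kappa_n/J)^s$ for a small constant $c_0$. For independent uniform signs $\sigma_j$, put
$$
g_\sigma=g_0+\gamma\sum_{j=1}^J\sigma_j\chi_j .
$$
Here $\kappa=\kappa_n$, and $|f^{(k)}-1|\le Cc_0+o(1)$ for $2\le k\le s$. So the prior is supported on $\mathcal N_n$.

Put $\varepsilon=\gamma J/\kappa_n$. Then $\varepsilon\to0$ and $\varepsilon^2\asymp\delta_n^2J^3$. Also $n\gamma^2/J\le c_0^2$, and
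$$
w=1+\frac\varepsilon J\sum_j\sigma_j\chi_j'+o(\varepsilon),\qquad|h_1-h_1^\circ|\le\frac{C\sqrt n\,\gamma}J\le C .
$$
Integration by parts shows that the $\mu_1$-mean of $w-w^\circ$ is $o(\varepsilon)$. Therefore
$$
\mathrm{Var}_{\mu_1}(w-w^\circ)\ge\frac{\varepsilon^2}{CJ}\,\#\{j:\sigma_j\ne\sigma_j^\circ\}-o(\varepsilon^2).
$$
If two sign vectors differ in one place, the Kullback–Leibler divergence between the two laws of $\mathbf u$ is at most $Cn\gamma^2/J\le Cc_0^2$. For small $c_0$, their total variation distance is thus at most $1/2$. Any guess of $\sigma_j$, including a posterior draw, is then wrong with probability at least $1/4$. Hence $\mathrm P[\sigma_j\ne\sigma_j^\circ]\ge1/4$, and Lemma A.5 gives $D_n^*\ge J^3/C$. ∎

**Proof of Theorem 5.1.** For (i) and (ii), only the upper bounds remain to be proved. Take any sequence $(\kappa,f)\in\mathcal N_n$.

By (A.2), $h_1=\delta^{-1}(1+O(\kappa))$. Hoeffding's inequality shows that the event $\mathcal G=\{|\hat h_1-h_1|\le\sqrt{h_1}/2\}$ satisfies $\mathrm P[\mathcal G^c]\le2e^{-1/(C\delta)}$. Since $\|\hat a-a\|\le2$, the complement of $\mathcal G\cap\mathcal E_0$ can be ignored in all moments of $\|\hat a-a\|/\delta$.

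On $\mathcal G$, we have $|\hat h_1^{1/2}-h_1^{1/2}|\le1/2$. So $\bar\kappa$ takes at most two values there, each on an interval of values of $\hat h_1$, and
$$
\kappa(1+\sqrt\kappa/2)\le\bar\kappa\le\kappa(1+o(1)).
$$
For $2\le k\le s-1$, (A.2) places $h_k$ in the interval $(1+O(\kappa^2))\,m_k(\kappa)\,[1-M,1+M]$. Because $M\ge1$, it follows that $|h_k-\bar m_k|\le M\bar m_k$ on $\mathcal G$.

Monotonicity of $\Lambda_b$ gives $\frac12(\Lambda_b(x)-x)^2\le\rho(b)\le1$ for $|x|\le b$. Thus $\Lambda_b$ is everywhere within $\sqrt2$ of the projection onto $[-b,b]$. Consequently, on $\mathcal G$,
$$
|\tilde h_k-h_k|\le|\hat h_k-h_k|+\sqrt2,\qquad k\le s-1 .\tag{A.8}
$$
The right-hand side has bounded moments of all orders.

Put $\hat w_i=\hat g_i'/(\kappa\max\{\hat g_i,1/2\})$. Since $g\ge1/2$ eventually, we have on $\mathcal E_0$
$$
|\hat w_i-w|\le\frac2\kappa|\hat g_i'-g'|+C|\hat g_i-g|,\qquad\|\hat a-a\|^2\le\frac Cn\sum_iv_i^2\big(\hat w_i(u_i)-w(u_i)\big)^2 .\tag{A.9}
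$$

(i) Let $K$ be one of the at most two values that $\max\{\hat K,s-1\}$ takes on $\mathcal G$. Then $K\asymp1+(n\kappa^{2s})^{1/(2s+1)}$. When this value occurs,
$$
\sqrt n(\hat g_i-g)=\sum_{k=1}^{s-1}(\tilde h_k-h_k)G_k+\sum_{k=s}^K(\hat h_k^{(i)}-h_k)G_k-\sum_{k>K}h_kG_k .
$$
The first sum and its derivative are controlled uniformly by (A.8). In the second sum, the coefficients are independent of $u_i$ and have bounded second moments. Using (A.2) and (A.9), and adding the bounds for the two values of $K$, we get
$$
\mathrm E\|\hat a-a\|^2\le C\delta^2\Big(\sum_{k\le K}k^2+\sum_{k>K}k^2h_k^2\Big)\le C\delta^2\big(K^3+n\kappa^{2s}K^{2-2s}\big)\le C\delta^2K^3 .
$$
The sequence $\varepsilon=\delta K^{3/2}$ tends to zero, since $K^3\le C(n\kappa^2)^{3/5}$. Lemma A.4(i) now proves (i).

(ii) Here $\hat K=0$ on $\mathcal G$ for large $n$, so $\hat w_i=\hat w$ does not depend on $i$. By Taylor's formula, $g$ differs from its projection onto polynomials of degree below $s$ by $O(\kappa^s)=o(n^{-1/2})$ in $C^1$ norm. Hence, uniformly on $[-1,1]$,
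$$
\hat w-w=\frac\delta{\sqrt p}\sum_{k=1}^{s-1}(\tilde h_k-h_k)G_k'+o_{\rm P}(\delta).
$$
By (A.8) and (A.9), $\|\hat a-a\|/\delta$ has bounded moments of all orders. Lemmas A.3 and A.4(ii), with $\varepsilon=\delta$, give
$$
D_n(\hat\phi_n;\kappa,f)=A+\sum_{k=2}^{s-1}\lambda_k\,\mathrm E\big[(\tilde h_k-h_k)^21_{\mathcal G}\big]+o(1).
$$

The law of $(\hat h_1-h_1,\hat h_k-h_k)$ converges to $\mathcal N(0,I_2)$ uniformly over rectangles. Consider the event that $\mathcal G$ holds, $\bar\kappa$ takes a given value, and $|\tilde h_k-h_k|\le y$. By monotonicity of $\Lambda_b$, it is a rectangle in this pair. Together with (A.8), this allows us to compute the expectations under the Gaussian law, up to $o(1)$.

Under that law, $\bar\kappa$ is independent of $\hat h_k$. Since $|h_k-\bar m_k|\le M\bar m_k$ on $\mathcal G$, the conditional risk is at most $\rho(M\bar m_k)$. This is at most $\rho(Mm_k(\kappa_n))+o(1)$, which proves (ii).

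(iii) Under uniformity, $\hat h_1$ and $1/\hat h_1$ are $O_{\rm P}(1)$, and $\bar\kappa=O_{\rm P}(n^{-1/2})$. Therefore $\tilde h_k=o_{\rm P}(1)$ for $k\ge2$, and $\hat K=0$ with probability tending to one. Up to sign, $\hat a$ is thus within $o_{\rm P}(1)$ of the Watson weight vector.

The two test statistics then differ by $o_{\rm P}(1)$ and have a continuous limit law. Both critical values tend to $c$ by Lemma A.1. So the two tests agree with probability tending to one under uniformity. For $\kappa_n=O(n^{-1/2})$ and $f\in\mathcal F$, the laws $\mathrm P_{\theta,\kappa_n,f}$ are contiguous to uniformity (Cutting, Paindaveine and Verdebout, 2017). The result follows. ∎

**Proof of Corollary 5.1.** A direct computation gives $(G_2'')^2=2p^2(p+2)/(p-1)$, so that $\lambda_2m_2(\kappa)^2=n\kappa^4/(p(p+2))$. The function $f(y)=1+y+(1+M)y^2/2$, $|y|\le\kappa_n$, is eventually allowed in $\mathcal N_n$. Theorem 3.1 thus yields
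$$
\sup_{\mathcal N_n}D_n(\phi_n^W;\kappa,f)=(1+o(1))\big\{A+\lambda_2M^2m_2(\kappa_n)^2\big\}.
$$
Pass to a subsequence along which $Mm_2(\kappa_n)\to b\in[0,\infty]$. If $b<\infty$, then $n\kappa_n^6\to0$. By Theorem 5.1(ii), the ratio then tends to $(A+\lambda_2b^2)/(A+\lambda_2\rho(b))$, which equals one only if $b=0$. If $b=\infty$, Theorem 5.1(i) gives $D_n^*=o(n\kappa_n^4)$, so the ratio diverges. ∎
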